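\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Ker}{\mathcal{K}}
\newcommand{\Top}{\mathrm{T}}
\newcommand{\Pop}{\mathrm{P}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\rn}[1]{\|#1\|_{\mathcal{R}}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Where Kernel Methods Become Neural Networks:\\
The Phase Diagram of Radon-Domain $L_p$ Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

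\begin{document}
\maketitle

\begin{abstract}
Interpolation with the least Radon-domain $L_p$ seminorm produces radial basis functions for $p=2$ and shallow ReLU networks for $p=1$. We determine where and how its statistical behavior passes from one regime to the other. The inputs are uniform on a sphere in $\R^d$, the sample size is polynomial in $d$, and the labels may be noisy. The transition is governed by the conjugate exponent $q=p/(p-1)$, which we let range over $\log d\ll q\le d^{1-\delta}$. For a target that depends on $r$ unknown directions, the component of degree $k$ is learned once the number of samples is much larger than
\[
d^k(1+q/r)^{1-k}.
\]
Well below this threshold, the component is missed at every level of regularization. This converse holds for all targets if $r$ is bounded and for generic targets otherwise. As $q$ grows, the threshold moves through all exponents between the kernel rate $d^k$ and the linear rate $d$. The proof rests on an oracle inequality with leading constant one, which shows that the interpolation of noise is harmless throughout the transition. The same conclusions hold for networks with $\exp(O(q\log d))$ random neurons.
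\end{abstract}

\tableofcontents

\section{Introduction}

Many learning methods select, among the functions that fit the data $(x_i,y_i)\in\R^d\times\R$, $i=1,\dots,n$, the one of least norm in some function space. Unser \cite{Unser} showed that two of the best-known such methods belong to a single family. Its basic instance is the seminorm
\begin{equation}\label{Eq:Unser}
\|\mathrm K_{\rm rad}\mathrm R\Delta f\|_{L_p(\R\times\Sph)},\qquad 1\le p\le2,
\end{equation}
where $\mathrm K_{\rm rad}\mathrm R$ is the filtered Radon transform. For $p=2$, the minimizer is an expansion in radial basis functions. For $p=1$, read as a total-variation norm, one obtains ReLU networks with one hidden layer \cite{Ongie,Parhi}. Unser also gives the form of the solution for $1<p<2$ and discusses informally how it develops peaks as $p\to1$.

In high dimensions, the two endpoints learn very differently. With $n=d^\kappa$ samples on the sphere, a rotation-invariant kernel method recovers at most the polynomial part of degree $\lfloor\kappa\rfloor$ of the target, even when the target depends on a single direction \cite{GMMM}. Total-variation regularization adapts to such hidden directions \cite{Bach}. A formulation that joins the two therefore raises a question: at which $p$ does the ability to learn features appear, and how much of it is available at a given $p$?

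Existing results on the intermediate exponents address other issues. Celentano, Misiakiewicz, and Montanari \cite{CMM} prove that $L_p$ interpolation problems with fixed $p>1$ are well approximated by polynomially many random features. Chen, Long, and Wu \cite{CLW} give learning rates for targets that lie in a given $L_p$ ball. He and Tian \cite{HeTian} compare Radon-domain $L_p$ spaces with Sobolev spaces in a fixed dimension. To our knowledge, the function learned by these interpolants in high dimensions has not been identified for any $p\in(1,2)$.

Here, we answer the question for inputs that are uniform on a sphere. The relevant parameter is $q=p/(p-1)$, and the transition occupies the range $q=d^\alpha$ with $0<\alpha<1$. We establish three results.
\begin{enumerate}
\item The phase diagram (Theorem \ref{Theo:Phase}). Let $n=d^\kappa$ and $q=d^\alpha$, and let the target depend on $r=d^\beta$ unknown directions. Away from the phase boundaries and from integer $\kappa$, the interpolant converges to the projection of the target onto the polynomials of degree
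\begin{equation}\label{Eq:Degree}
\ell=1+\left\lfloor\frac{\kappa-1}{1-(\alpha-\beta)_+}\right\rfloor .
\end{equation}
This holds for every target when $r$ is bounded and for generic targets otherwise. The upper and lower thresholds match without logarithmic factors.

\item An oracle inequality with leading constant one (Theorem \ref{Theo:Oracle}). It requires no structure of the target, and it bounds the risk of the interpolant by the value of a population problem with an explicit penalty of order $\sqrt{q/n}$.

\item A finite-width version (Corollary \ref{Coro:Width}). All conclusions hold for a convex program over $\exp(O(d^\alpha\log d))$ random neurons.
\end{enumerate}

The following picture explains the threshold. A probability density on the neurons can have a bounded $L_p$ norm and a relative entropy of order $q$. This budget can be spent on aligning the neurons with a hidden direction, up to a correlation of $\sqrt{q/d}$, so that a ridge of degree $k$ costs $(d/q)^{k/2}$. It can also be spent on memorizing $n$ labels, which costs $\sqrt{n/q}$. The two costs are equal at $n=d^k/q^{k-1}$. Most of the work consists in proving that the interpolant takes the cheaper option and that what it memorizes does not spoil its predictions. An entropy penalty also underlies the adaptivity of mean-field Langevin dynamics \cite{MWE}.

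Our strategy is to match an upper bound on the norm of the interpolant with a lower bound in terms of its risk. It comes from Koehler, Zhou, Sutherland, and Srebro \cite{KZSS}, who implement it for Gaussian features. Donhauser et al.\ \cite{DRSY} discovered the benefit of exponents slightly above one in sparse linear regression. Recent work on non-Euclidean interpolation \cite{ALSS,BS,KB} obtains explicit rates for linear models whose covariates have independent coordinates or satisfy concentration assumptions. Our features are a continuum of dependent, nonlinear functions of only $d\ll n$ variables, and we use other tools: a Riesz product for the upper bound and Marton's coupling \cite{Marton} for the lower bound.

Section \ref{Sec:Prelim} fixes the setting, and Section \ref{Sec:Seminorm} analyzes the seminorm degree by degree. Section \ref{Sec:Main} states the two theorems and derives the phase diagram from the oracle inequality. The latter is proved in Section \ref{Sec:Support}, with one auxiliary construction left to the appendix.

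\section{Mathematical Preliminaries}\label{Sec:Prelim}

\subsection{Notations}

We write $\pi$ for the uniform probability measure on $\Sph$. The inputs lie on $\X=\sqrt d\,\Sph$, and we identify functions on $\X$ with functions on $\Sph$ by scaling. The symbols $\|\cdot\|_m$ and $\langle\cdot,\cdot\rangle$ denote the $L_m$ norm and the inner product for the underlying probability measure. The Euclidean and maximum norms of a vector are $|\cdot|$ and $|\cdot|_\infty$.

All limits are taken as $d\to\infty$, and all estimates are meant for large $d$. The constants $c,C>0$ do not depend on $d$, but may depend on fixed parameters such as degrees. An event holds \emph{with high probability} if its probability tends to one. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

\subsection{Admissible Learning Problems}

\begin{definition}[Admissible sequence]\label{Def:Adm}
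A sequence of learning problems indexed by $d$ is \emph{admissible} if the following conditions hold for some fixed integer $L\ge1$ and some $\delta\in(0,\frac12]$.
\begin{enumerate}
\item The sample size satisfies $d^{L+\delta}\le n\le d^{L+1-\delta}$.
\item The exponent $q=p/(p-1)$ satisfies $q/\log d\to\infty$ and $q\le d^{1-\delta}$.
\item The sample $S=(z_1,\dots,z_n)$ consists of independent copies $z_i=(x_i,y_i)$ of a pair $(x,y)$ with law $\mu$, where $x$ is uniform on $\X$ and $\sup_d\|y\|_m<\infty$ for every $m<\infty$.
\end{enumerate}
\end{definition}

Admissibility is assumed throughout. The target is $f_*(x)=\E[y\,|\,x]$, and the noise $y-f_*(x)$ may depend on $x$. We set
\[
\lambda=\sqrt{q/n}\le d^{-\delta}.
\]

\subsection{Spherical Harmonics}

We refer to \cite{AH} for the background. Let $\Hs_k$ be the space of spherical harmonics of degree $k$, and let $\Pop_k$ be the orthogonal projector onto it. The projectors $\Pop_{\le k}$, $\Pop_{>k}$, and $\Pop_{\ge k}$ are the corresponding sums. The dimension $N_k$ of $\Hs_k$ increases with $k$, and $N_k\asymp d^k$ for fixed $k$. We use two classical inequalities:
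\begin{align}
\|F\|_{m'}&\le\Big(\frac{m'-1}{m-1}\Big)^{k/2}\|F\|_m, && F\in\Hs_k,\quad 1<m\le m'<\infty,\label{Eq:Hyper}\\
\Big\|g-\int g\,\dint\pi\Big\|_m&\le C\sqrt{m/d}\;\big\||\nabla g|\big\|_m, && g\text{ Lipschitz on }\Sph,\quad m\ge2.\label{Eq:Poincare}
\end{align}
The first is hypercontractivity \cite{Beckner}. The second follows from the logarithmic Sobolev inequality on the sphere \cite{AS}. It implies that 1-Lipschitz functions on $\X$ are sub-Gaussian about their mean, with an absolute constant.

Let $\tau_d$ be the law of $\xi^\tp x$ for $\xi\in\Sph$, and let $\gamma$ be the standard Gaussian law on $\R$. The density of $\tau_d$ is proportional to $(1-s^2/d)_+^{(d-3)/2}$. It converges to that of $\gamma$, and the ratio of the two densities is maximal at $s^2=3$. Hence, $\tau_d\le(1+o(1))\gamma$.

Let $Q_k$ be the Gegenbauer polynomials with $Q_k(1)=1$. The functions $N_k^{1/2}Q_k(s/\sqrt d)$ form an orthonormal basis of $L_2(\tau_d)$, and we write $\widehat\chi_k$ for the coefficients of a profile $\chi\in L_2(\tau_d)$. By the Funk--Hecke formula,
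\begin{equation}\label{Eq:Funk}
\Top_\chi W(x):=\int W(\xi)\chi(\xi^\tp x)\,\dint\pi(\xi)=\sum_{k\ge0}\widehat\chi_kN_k^{-1/2}\,\Pop_kW(x).
\end{equation}
The operator $\Top_\chi$ is self-adjoint, and its square has the kernel
\[
\Ker_\chi(\xi,\xi')=\E\big[\chi(\xi^\tp x)\chi(\xi'^\tp x)\big]=\sum_{k\ge0}\widehat\chi_k^{\,2}\,Q_k(\xi^\tp\xi'),
\qquad \|\Ker_\chi\|_2^2=\sum_{k\ge0}\widehat\chi_k^{\,4}/N_k .
\]

\begin{lemma}[Smoothing]\label{Lem:Smooth}
Let $k\ge1$, and suppose that $\widehat\chi_j=0$ for $j<k$. Then, for all $m\ge2$,
\[
\|\Top_\chi\|_{L_2\to L_m}=\|\Top_\chi\|_{L_{m/(m-1)}\to L_2}\le C_k(m/d)^{k/2}\|\chi\|_2 .
\]
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives the bound $\|\chi\|_2$, so we may assume that $m\le d$. The degrees $k\le j<2k$ are covered by \eqref{Eq:Hyper} and \eqref{Eq:Funk}. It remains to treat the case where $\widehat\chi_j=0$ for $j<2k$.

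Laplace's formula states that $Q_j(s)=\E(s+\mathrm i\sqrt{1-s^2}\,Z)^j$, where $Z$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. The squared modulus of the base is at most $\min(1,s^2+Z^2)$. Hence, $|Q_j(s)|\le\E(s^2+Z^2)^k$ for all $j\ge2k$, and $\|\Ker_\chi\|_m\le C_k(m/d)^k\|\chi\|_2^2$. We conclude with H\"older's inequality, which gives $\|\Top_\chi W\|_2^2\le\|W\|_{m/(m-1)}^2\|\Ker_\chi\|_m$.
\end{proof}

\section{The Radon-Domain Seminorm on the Sphere}\label{Sec:Seminorm}

\subsection{Networks and Interpolants}

Let $\phi_t(s)=(s-t)_+$, and equip $\Omega=[0,\sqrt d]\times\Sph$ with the measure $\dint t\,\dint\pi$. A \emph{network} is a function on $\X$ of the form
\begin{equation}\label{Eq:Net}
f(x)=b_0+b^\tp x+\int_\Omega w(t,\xi)\,\phi_t(\xi^\tp x)\,\dint t\,\dint\pi(\xi),\qquad w\in L_p(\Omega).
\end{equation}
Its seminorm $\rn f$ is the least value of $\|w\|_{L_p(\Omega)}$ over all such representations.

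This is \eqref{Eq:Unser} in synthesis form. Indeed, if $t$ ranges over $[0,\infty)$ and $x$ over $\R^d$, then $\mathrm K_{\rm rad}\mathrm R\Delta f$ is a constant multiple of the even extension of $w$. The neurons with $t>\sqrt d$ vanish on $\X$, so a minimizer does not use them. Only \eqref{Eq:Net} is needed below.

The cost of a vector $\V v\in\R^n$ is
\[
\Cost(\V v)=\inf\{\rn f:\ f(x_i)=v_i,\ i=1,\dots,n\}.
\]
With high probability, $\Cost$ is finite (Lemma \ref{Lem:Uniform}) and is therefore a seminorm. The infimum is then attained by a unique network, because $L_p$ is uniformly convex and the inputs do not lie in a hyperplane. For $\V v=\V y=(y_i)$, this network is the minimum-seminorm interpolant of \cite{Unser}. Our results apply to it and to a slightly larger class of estimators.

\begin{definition}[Near-minimal interpolant]
A network $\hat f$ that depends measurably on $S$ is a \emph{near-minimal interpolant} if, with high probability, $\max_i|\hat f(x_i)-y_i|\le1/d$ and $\rn{\hat f}\le(1+o(1))\,\Cost(\V y)$.
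\end{definition}

\subsection{Synthesis and Analysis Bounds}

For $g\in C^2_{\rm c}(\R)$, Taylor's formula reads
\[
g(s)=g(0)+g'(0)s+\int_0^\infty\big(g''(t)\phi_t(s)+g''(-t)\phi_t(-s)\big)\dint t.
\]
It follows that
\begin{equation}\label{Eq:Synth}
\rn{\Top_gW}\le2\|g''\|_{L_p(\R)}\|W\|_p .
\end{equation}

In the other direction, $\|\phi_t\|_2\le1$ for $t\geq0$. Moreover, $d^{1/q}\to1$, so that $\int_0^{\sqrt d}\|w(t,\cdot)\|_p\,\dint t\le2\|w\|_{L_p(\Omega)}$. For $k\ge2$, formula \eqref{Eq:Funk} and Lemma \ref{Lem:Smooth} then give
\begin{align}
|\langle f,F\rangle|&\le2N_k^{-1/2}\rn f\,\|F\|_q,\qquad F\in\Hs_k,\label{Eq:Analysis}\\
\|\Pop_{\ge k}f\|_2&\le C(q/d)^{k/2}\rn f .\nonumber
\end{align}
We fix the integer $K=\lceil4(L+1)/\delta\rceil$, for which $(q/d)^{K/2}\le n^{-2}$. Then,
\begin{equation}\label{Eq:Tail}
\|\Pop_{>K}f\|_2\le Cn^{-2}\rn f .
\end{equation}

\subsection{Harmonics with Latent Structure}

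Let $U\subset\R^d$ be a subspace of dimension $r$, where $1\le r\le d/2$ or $r=d$. Let $\Hs_k^U$ consist of the elements of $\Hs_k$ that are invariant under the orthogonal maps that fix $U$ pointwise. We define the thresholds
\begin{equation}\label{Eq:nk}
n_k=d^k(1+q/r)^{1-k},
\end{equation}
which increase with $k$. They enter through the next estimate, which is of the type established by Lata\l a \cite{Latala} for Gaussian chaos.

\begin{proposition}[$L_q$ norm of a latent harmonic]\label{Prop:Harm}
Let $k\ge2$ be fixed. Every $F\in\Hs_k^U$ with $\|F\|_2=1$ satisfies
\[
\|F\|_q\ge c\sqrt{qd^k/n_k}.
\]
The reverse inequality $\|F\|_q\le C\sqrt{qd^k/n_k}$ holds for all such $F$ if $r$ is bounded. For any $r$, it holds in expectation when $F$ is uniform on the unit sphere of $\Hs_k^U$.
\end{proposition}

\begin{proof}
Note that $qd^k/n_k=q(1+q/r)^{k-1}$. We identify $F$ with its homogeneous harmonic extension $F(\xi)=\mathsf A[\xi,\dots,\xi]$, where $\mathsf A$ is a symmetric traceless tensor. Let $|\cdot|_\otimes$ denote the Frobenius norm of the symmetric tensor of a homogeneous polynomial. This norm is submultiplicative, and \cite[Chapter 5]{ABR}
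\begin{equation}\label{Eq:Fischer}
\|F\|_2^2=\frac{k!\,|F|_\otimes^2}{d(d+2)\cdots(d+2k-2)},\qquad F\in\Hs_k .
\end{equation}

\emph{Structure.} Suppose that $r\le d/2$, and write $\xi=(u,v)\in U\oplus U^\perp$. An invariant homogeneous polynomial has the form $F=\sum_{j\le k/2}|v|^{2j}F_j(u)$. It is harmonic if and only if
\[
2j(2j+d-r-2)F_j=-\Delta F_{j-1},\qquad j\ge1 .
\]
Thus, $F_0$ is an arbitrary homogeneous polynomial of degree $k$ on $U$, and it determines $F$. Taking a trace over $U$ increases the Frobenius norm by at most a factor $\sqrt r$, so $|F_j|_\otimes\le C(\sqrt r/d)^j|F_0|_\otimes$. Since the polynomial $|v|^2$ has norm at most $\sqrt d$, we get $|F_0|_\otimes\le|F|_\otimes\le C|F_0|_\otimes$. For $\|F\|_2=1$ and $\xi\in\Sph$, this yields
\begin{equation}\label{Eq:Structure}
|F_0|_\otimes\asymp d^{k/2},\qquad |F(\xi)|\le C(d|u|^2+r)^{k/2},\qquad\dim\Hs_k^U\ge c\,r^k .
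\end{equation}
For $r=d$, the same relations hold with $F_0=F$.

\emph{Lower bound.} Let $G,G_1,\dots,G_k$ be independent standard Gaussian vectors in $\R^d$. Since $q\le d$, we have $\|F(G)\|_q=\||G|^k\|_q\|F\|_q\le Cd^{k/2}\|F\|_q$. The polarization identity
\[
k!\,\mathsf A[G_1,\dots,G_k]=2^{-k}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\,F(\epsilon_1G_1+\dots+\epsilon_kG_k)
\]
shows that $\|\mathsf A[G_1,\dots,G_k]\|_q\le C\|F(G)\|_q$. By Jensen's inequality, the left-hand side can only decrease when each $G_j$ is replaced by its projection $G_j'$ onto $U$. Let $\mathsf A_0$ be the tensor of $F_0$, and let $\theta_j=G_j'/|G_j'|$. Integrating first in $G_1'$ and then in the radii, we find that
\[
\|\mathsf A_0[G_1',\dots,G_k']\|_q\ge c\sqrt q\,\big\||G_2'|\big\|_q^{k-1}\,\big\||\mathsf A_0[\cdot,\theta_2,\dots,\theta_k]|\big\|_2
\ge c\sqrt q\,\Big(\frac{r+q}{r}\Big)^{(k-1)/2}|F_0|_\otimes .
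\]
Together with \eqref{Eq:Structure}, this is the lower bound.

\emph{Upper bound.} For bounded $r$, it follows from \eqref{Eq:Hyper}. For a uniformly distributed $F$, set $m=\max(2,\min(q,r))$. The value $F(\xi)$ is a linear functional of $F$, so \eqref{Eq:Structure} gives
\[
(\E|F(\xi)|^m)^{1/m}\le C\sqrt m\,\big(1+d|u|^2/r\big)^{k/2}.
\]
By \eqref{Eq:Poincare}, $\|\sqrt d\,|u|\|_{km}\le\sqrt r+C\sqrt m\le C\sqrt r$. Hence, $\E\|F\|_m\le C\sqrt m$, and \eqref{Eq:Hyper} gives $\E\|F\|_q\le C\sqrt m\,(q/m)^{k/2}\le C\sqrt q\,(1+q/r)^{(k-1)/2}$.
\end{proof}

\section{The Transition from Kernels to Networks}\label{Sec:Main}

\subsection{Phase Diagram and Oracle Inequality}

We say that $f_*$ has \emph{latent dimension} $r$ if it depends only on the projection of $x$ onto a subspace $U$ as above. The estimator does not know $U$ or $r$. Since $\Pop_k$ commutes with orthogonal maps, $\Pop_kf_*\in\Hs_k^U$.

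We call such a target \emph{generic} if it is drawn at random before the data, in such a way that the law of each $\Pop_kf_*$ is invariant under the orthogonal group of $\Hs_k^U$. The moment bounds of Definition \ref{Def:Adm} are then required conditionally on $f_*$, with deterministic constants. An example is a polynomial of fixed degree whose components have prescribed norms and uniformly random directions.

\begin{theorem}[Phase diagram]\label{Theo:Phase}
Let $f_*$ have latent dimension $r$, let $\hat f$ be a near-minimal interpolant, and let $\ell\ge1$ be a fixed integer. Recall that $n_k=d^k(1+q/r)^{1-k}$.
\begin{enumerate}
\item If $n/n_\ell\to\infty$, then
\[
\|\hat f-f_*\|_2^2\le\|\Pop_{>\ell}f_*\|_2^2+o_P(1).
\]
\item If $n/n_{\ell+1}\to0$, and if $r$ is bounded or $f_*$ is generic, then
\[
\inf_{\rn f\le\rn{\hat f}}\|f-f_*\|_2^2\ge\|\Pop_{>\ell}f_*\|_2^2-o_P(1).
\]
\item If the hypotheses of Items 1 and 2 both hold, then $\|\hat f-\Pop_{\le\ell}f_*\|_2=o_P(1)$.
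\end{enumerate}
\end{theorem}

Item 2 also covers the penalized problems of \cite{Unser}. If the loss is nonnegative and vanishes at $f(x_i)=y_i$, and if the penalty is a strictly increasing function of $\rn f$, then the seminorm of a minimizer is at most that of the interpolant. No tuning of the penalty can therefore raise the degree that is learned.

The main ingredient of the proof holds for arbitrary targets. Let $\tilde\phi_t$ be the residual of $\phi_t$ after its orthogonal projection in $L_2(\gamma)$ onto the polynomials of degree at most $L$. We define
\[
\sigma=\sup_{t\ge0}\|\tilde\phi_t\|_{L_2(\gamma)}\in(0,1],\qquad\Lambda=\sigma\sqrt{\frac q{\ee\,n}}=\frac{\sigma\lambda}{\sqrt\ee}.
\]
We write $\|y-f\|_2^2=\int(y-f(x))^2\dint\mu$ for the population risk.

\begin{theorem}[Oracle inequality]\label{Theo:Oracle}
Every near-minimal interpolant satisfies
\[
\|y-\hat f\|_2-o_P(1)\ \le\ \Lambda\rn{\hat f}\ \le\ \inf_f\big\{\|y-f\|_2+\Lambda\rn f\big\}+o_P(1),
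\]
where the infimum is over all networks.
\end{theorem}

We prove Theorem \ref{Theo:Oracle} in Section \ref{Sec:Support}. The choice $f=0$ shows that $\rn{\hat f}\le A/\lambda$ with high probability, for some constant $A$. Because the theorem holds along every admissible sequence, it is uniform over the laws $\mu$ with given moment bounds. It therefore applies conditionally on a random target.

\begin{proof}[Proof of Theorem \ref{Theo:Phase}]
\emph{Item 1.} Let $2\le k\le\ell$ and $F\in\Hs_k$. Let $\bar F\in\Hs_k^U$ be the average of $F$ over the orthogonal maps that fix $U$ pointwise. By Proposition \ref{Prop:Harm} and the bound $\|\bar F\|_q\le\|F\|_q$,
\[
N_k^{1/2}\langle\Pop_kf_*,F\rangle=N_k^{1/2}\langle\Pop_kf_*,\bar F\rangle\le Cd^{k/2}\|\bar F\|_2\le C\sqrt{n_k/q}\,\|F\|_q .
\]
The Hahn--Banach theorem provides $W_k\in L_p(\pi)$ with $\Pop_kW_k=N_k^{1/2}\Pop_kf_*$ and $\|W_k\|_p\le C\sqrt{n_k/q}$.

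Let $K'=\max(K,\ell)$. Fix a smooth cutoff $\vartheta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $g_k$ be the product of $\vartheta$ with the polynomial of degree at most $K'$ for which $\widehat{(g_k)}_j=\one\{j=k\}$ for $j\le K'$. The matrix of this linear system is a Gram matrix of polynomials under $\vartheta\tau_d$. It has an invertible limit, so $g_k$ is bounded in $C^2$ uniformly in $d$.

By Lemma \ref{Lem:Smooth}, $\|\Top_{g_k}W_k-\Pop_kf_*\|_2\le Cn^{-2}\|W_k\|_p\to0$. In view of \eqref{Eq:Synth}, the network $f=\Pop_{\le1}f_*+\sum_{k=2}^\ell\Top_{g_k}W_k$ satisfies
\[
\|f-\Pop_{\le\ell}f_*\|_2\to0,\qquad\Lambda\rn f\le C\sqrt{n_\ell/n}\to0 .
\]
Theorem \ref{Theo:Oracle} now gives $\|y-\hat f\|_2\le\|y-\Pop_{\le\ell}f_*\|_2+o_P(1)$. We square this inequality and subtract $\|y-f_*\|_2^2$ to obtain Item 1.

\emph{Items 2 and 3.} We combine \eqref{Eq:Analysis}, \eqref{Eq:Tail}, and the upper bound in Proposition \ref{Prop:Harm} to get
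\[
\sup_{\rn f\le A/\lambda}|\langle f,\Pop_{>\ell}f_*\rangle|\le\frac C\lambda\sum_{\ell<k\le K}d^{-k/2}\|\Pop_kf_*\|_q+o(1)=O_P\big(\sqrt{n/n_{\ell+1}}\big)+o(1).
\]
Hence, uniformly over this ball,
\[
\|f-f_*\|_2^2=\|f-\Pop_{\le\ell}f_*\|_2^2+\|\Pop_{>\ell}f_*\|_2^2+o_P(1).
\]
This proves Item 2. For $f=\hat f$, the comparison with Item 1 proves Item 3.
\end{proof}

\subsection{Specific Configurations}

With $n=d^\kappa$, $q=d^\alpha$, and $r\asymp d^\beta$, we have $n_k\asymp d^{1+(k-1)(1-(\alpha-\beta)_+)}$. Item 3 then gives \eqref{Eq:Degree} whenever $\kappa>1$ and neither $\kappa$ nor the fraction in \eqref{Eq:Degree} is an integer. Table \ref{Tab} lists some instances.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline\hline
Exponent $q$ & Latent dimension $r$ & Threshold for degree $k$\\ \hline
$(\log d)^2$ & any & $d^{k-o(1)}$\\
any & $r\ge q$ & $d^k$\\
any & $r\le q$ & $d\,(dr/q)^{k-1}$\\
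$\sqrt d$ & bounded & $d^{(k+1)/2}$\\
$d^{1-\varepsilon}$ & bounded & $d^{1+(k-1)\varepsilon}$\\ \hline\hline
\end{tabular}
\caption{Order of the threshold $n_k$ for admissible $q$. Rotation-invariant kernel methods have the threshold $d^k$ \cite{GMMM}.}\label{Tab}
\end{table}

The first row shows that the exponents are still those of a kernel method when $p-1$ is as small as $(\log d)^{-2}$. The next two rows give a meaning to $p$: for generic targets, the interpolant gains an unbounded factor from latent structure exactly when $r\ll1/(p-1)$. The last row describes the other end. For every noninteger $\kappa>1$ and every fixed degree, some $p>1$ makes the interpolant consistent on all polynomials of that degree with bounded latent dimension, although it fits the noise exactly.

Our results do not describe the critical windows $n\asymp n_k$, the integer scalings $n\asymp d^L$, or the endpoint $p=1$. They concern the Laplacian, which is the ReLU member of the operator family in \cite{Unser}.

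\subsection{Networks of Finite Width}

The approximation of $L_p$ problems by $n^{O(q)}$ random features is due to \cite{CMM}, for fixed $q$. A short duality argument gives the version that we need when $q$ grows.

\begin{corollary}[Finite width]\label{Coro:Width}
Draw $J\ge n^{8q}$ neurons $(t_j,\xi_j)$ uniformly from $\Omega$, independently of each other and of the data. Let $\hat f_J(x)=b_0+b^\tp x+\sum_{j=1}^Ja_j\phi_{t_j}(\xi_j^\tp x)$ minimize $\sum_j|a_j|^p$ subject to interpolation. With high probability, $\hat f_J$ exists and lies within $1/d$ of a near-minimal interpolant, uniformly on $\X$. It therefore satisfies the risk bounds of Theorems \ref{Theo:Phase} and \ref{Theo:Oracle}.
\end{corollary}

\begin{proof}
Let $\mathsf m=\dint t\,\dint\pi$, and let $\mathsf m_J$ be the empirical measure of the neurons, scaled to have mass $\sqrt d$. Let $\mathcal B$ and $\mathcal B_J$ be the sets of ridge integrals whose weights lie in the unit balls of $L_p(\mathsf m)$ and $L_p(\mathsf m_J)$. These are closed convex subsets of $C(\X)$. Their support functions at a signed measure $\nu$ are the $L_q(\mathsf m)$ and $L_q(\mathsf m_J)$ norms of $\Phi_\nu(t,\xi)=\int\phi_t(\xi^\tp x)\,\dint\nu(x)$.

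Let $\nu$ range over the measures of total variation at most one. Then $|\Phi_\nu|\le\sqrt d$, and the contraction principle bounds the Rademacher complexity of this class by $C\sqrt{d/J}$. Symmetrization and a second contraction give
\[
\E\sup_\nu\Big|\int|\Phi_\nu|^q\,\dint(\mathsf m_J-\mathsf m)\Big|\le Cq\,d^{(q+1)/2}J^{-1/2}.
\]
We use Markov's inequality, the limit $2^{-q}q\sqrt d\to0$, and the bound $|s^{1/q}-s'^{1/q}|\le|s-s'|^{1/q}$. With high probability, the Hausdorff distance between $\mathcal B$ and $\mathcal B_J$ is at most $2\sqrt d\,J^{-1/(2q)}\le n^{-3}$. We condition on such neurons.

Every $\V v$ is now matched by a finite network of weight norm at most $\Cost(\V v)$, up to a residual $\V v'$ with $|\V v'|_\infty\le n^{-3}\Cost(\V v)$. Lemma \ref{Lem:Uniform} gives $\Cost(\V v')\le n|\V v'|_\infty\le n^{-2}\Cost(\V v)$. By iteration, $\hat f_J$ exists and has weight norm at most $\Cost(\V y)/(1-n^{-2})=O_P(\sqrt n)$. A last use of the Hausdorff bound provides a network \eqref{Eq:Net} within $1/d$ of $\hat f_J$ whose seminorm obeys the same bound.
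\end{proof}

\section{Supporting Mathematical Results}\label{Sec:Support}

The same constant $\Lambda$ must appear on both sides of Theorem \ref{Theo:Oracle}, since any gap would leave an excess risk of the order of the noise. We prove the right-hand inequality in Section \ref{Sec:Memo} and the left-hand one in Sections \ref{Sec:Decouple} and \ref{Sec:Risk}.

\subsection{The Cost of Memorization}\label{Sec:Memo}

We start with a bound that loses logarithmic factors but holds for all vectors at once. It serves to remove small residuals and is proved in the appendix.

\begin{lemma}[Uniform memorization]\label{Lem:Uniform}
With high probability,
\[
\Cost(\V v)\le(\log d)^C\big(|\V v|/\sqrt q+|\V v|_\infty\big)\qquad\text{for all }\V v\in\R^n .
\]
\end{lemma}

\begin{proposition}[Sharp memorization]\label{Prop:Memo}
Let $\rho=\rho(x,y)$ be a deterministic function with $\sup_d\|\rho\|_m<\infty$ for every $m<\infty$. Let $\V\rho$ have the entries $\rho_i=\rho(z_i)$. Then $\Lambda\,\Cost(\V\rho)\le\|\rho\|_2+o_P(1)$.
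\end{proposition}

\begin{proof}
After a division by $\|\rho\|_2+\varepsilon$, it suffices to show that $\Lambda\,\Cost(\V\rho)\le1+o_P(1)$ when $\|\rho\|_2\le1$. With high probability, $|\V\rho|_\infty\le M:=d^{\delta/2}$. We may therefore truncate $\rho$ and assume that $|\rho|\le M$.

\emph{Step 1: Profiles.} Fix $\varepsilon\in(0,\sigma)$. Choose a short interval $I\subset[0,\infty)$ such that the average $\bar\phi$ of $\phi_t$ over $t\in I$ has $L_2(\gamma)$ distance greater than $\sigma-\varepsilon$ from the polynomials of degree at most $L$. By the convergence of Gram matrices, this remains true when $\gamma$ is restricted to a large fixed interval, and then when $\gamma$ is replaced by $\tau_d$ on that interval. Let $\sigma'>\sigma-\varepsilon$ be the resulting distance. Let $\psi$ be the corresponding residual, divided by $\sigma'$ and extended by zero. Then
\[
|\psi|\le C,\qquad\|\psi\|_2=1,\qquad\widehat\psi_k=0\ \text{ for }k\le L .
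\]
Let $\varphi$ be $\bar\phi$ minus its affine projection in $L_2(\tau_d)$. This profile is 2-Lipschitz and satisfies
\[
\widehat\varphi_0=\widehat\varphi_1=0,\qquad\|\varphi\|_2\le1,\qquad\langle\psi,\varphi\rangle=\sigma',\qquad\rn{\Top_\varphi W}\le|I|^{-1/q}\|W\|_p .
\]
Note that $|I|^{-1/q}\to1$.

\emph{Step 2: A Riesz product.} Let $b(\xi)=\E[\rho\,\psi(\xi^\tp x)]$, so that $|b|\le1$ and $\|b\|_2^2\le1/N_{L+1}$. We define
\[
X_i(\xi)=\rho_i\psi(\xi^\tp x_i)-b(\xi),\qquad W=\prod_{i=1}^n(1+\lambda X_i),\qquad F=\frac{\Top_\varphi W}{\lambda\sigma'} .
\]
The $X_i$ are independent and centered, with $\Pop_{\le L}X_i=0$ and $|\lambda X_i|\le Cd^{-\delta/2}$. In particular, $W>0$. Let $W_i$ be the product without its $i$th factor. It is independent of $z_i$, and
\begin{equation}\label{Eq:Cavity}
\sigma'F(x_i)=\lambda^{-1}\Top_\varphi W_i(x_i)+\rho_i\Top_{\psi\varphi}W_i(x_i)-\Top_\varphi(bW_i)(x_i).
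\end{equation}

\emph{Step 3: Mean-square error.} Let $\Gamma(\xi,\xi')=\E[X_1(\xi)X_1(\xi')]$. For fixed $\xi'$, we have $\Gamma(\cdot,\xi')=\Top_\psi g$, where $g(x_1)=\E[\rho_1X_1(\xi')\,|\,x_1]$ satisfies $\|g\|_2\le C$. Lemma \ref{Lem:Smooth} with $k=2$ and $k=L+1$ gives
\[
\|\Gamma\|_m\le C\min\big\{m/d,\ (m/d)^{(L+1)/2}\big\},\qquad m\ge2 .
\]
Since $q/d\to0$, the first bound implies that $\|\ee^{q|\Gamma|}\|_4\le C$. Because $n\lambda^2=q$, we can write
\[
\E[W_i(\xi)W_i(\xi')]=(1+\lambda^2\Gamma)^{n-1}=1+(n-1)\lambda^2\Gamma+R,\qquad|R|\le q^2\Gamma^2\ee^{q|\Gamma|}.
\]
The second bound then gives $\|R\|_2\le Cq^2d^{-L-1}$. As $\E W_i(\xi)=1$, every profile $\chi$ with $\|\chi\|_2\le C$ satisfies
\begin{align}
\E\big(\Top_\chi W_i(x_i)-\widehat\chi_0\big)^2&=\iint\big((n-1)\lambda^2\Gamma+R\big)\Ker_\chi\,\dint\pi\,\dint\pi\nonumber\\
&\le q\,\E\|\Top_\chi X_1\|_2^2+\|R\|_2\|\Ker_\chi\|_2\ \le\ Cq\,d^{-L-1}\big(1+q\|\Ker_\chi\|_2\big).\label{Eq:Second}
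\end{align}
In the last step, we used $\Pop_{\le L}X_1=0$ and \eqref{Eq:Funk}.

For $\chi=\varphi$, we have $\|\Ker_\varphi\|_2\le N_2^{-1/2}\le C/d$, and \eqref{Eq:Second} is at most $C\lambda^2d^{-\delta}$. For $\chi=\psi\varphi$, we have $\widehat\chi_0=\sigma'$, and \eqref{Eq:Second} is at most $Cd^{-2\delta}=CM^{-2}d^{-\delta}$. The last term of \eqref{Eq:Cavity} has a second moment of at most $\|b\|_2^2\|\ee^{q|\Gamma|}\|_2\le Cd^{-2}$, since $|\Ker_\varphi|\le1$. The residuals $v_i=\rho_i-F(x_i)$ therefore satisfy $\E v_i^2\le Cd^{-\delta}$, so that
\begin{equation}\label{Eq:Res2}
|\V v|/\sqrt q=O_P(\lambda^{-1}d^{-\delta/2}).
\end{equation}
Taking $\chi=1$ in \eqref{Eq:Second} and using $W=(1+o(1))W_1$, we also obtain $\int W\dint\pi=1+o_P(1)$.

\emph{Step 4: Norm.} Fix $\theta>1$, and let $s=1+\theta(p-1)$. Then $n\lambda^2s(s-1)=s\theta p\to\theta$. A second-order Taylor expansion of $(1+\lambda X_1)^s$ gives
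\[
\E W(\xi)^s\le\exp\big((1+o(1))\,\theta V(\xi)/2\big),\qquad V(\xi)=\E[\rho^2\psi(\xi^\tp x)^2].
\]
The function $V=\Top_{\psi^2}\E[\rho^2\,|\,x]$ is bounded. By \eqref{Eq:Funk}, it has mean $\|\rho\|_2^2\le1$ and variance $O(1/d)$. Hence, $\E\int W^s\dint\pi\le\ee^{\theta/2}+o(1)$. The inequalities of H\"older and Markov show that
\[
\int W^p\dint\pi\le\Big(\int W\dint\pi\Big)^{1-1/\theta}\Big(\int W^s\dint\pi\Big)^{1/\theta}\le(1+o(1))\,\theta^{1/\theta}\sqrt\ee
\]
with probability at least $1-1/\theta-o(1)$. Since $\theta$ is arbitrary, $\|W\|_p\le\sqrt\ee+o_P(1)$. It follows that $\Lambda\rn F\le\sigma/(\sigma-\varepsilon)+o_P(1)$.

\emph{Step 5: Removal of the residual.} If $\chi$ is 2-Lipschitz, then H\"older's inequality gives
\[
|\Top_\chi W_i(x)-\Top_\chi W_i(x')|\le C\|W_i\|_p\sqrt{q/d}\,|x-x'| .
\]
The mean of $\Top_\chi W_i$ is $\widehat\chi_0\int W_i\,\dint\pi$. We apply concentration on the sphere to $\chi=\varphi$ and $\chi=|\varphi|$, conditionally on $W_i$, and take a union bound. With high probability, for all $i$,
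\[
|\Top_\varphi W_i(x_i)|\le\|W_i\|_p\,d^{-\delta/2}\log d,\qquad\Top_{|\varphi|}W_i(x_i)\le2\|W_i\|_p .
\]
Here, $\|W_i\|_p\le2\|W\|_p=O_P(1)$. The last two terms of \eqref{Eq:Cavity} are bounded by $CM\,\Top_{|\varphi|}W_i(x_i)$, and $M\le\lambda^{-1}d^{-\delta/2}$. Thus, $|\V v|_\infty=O_P(\lambda^{-1}d^{-\delta/2}\log d)$. Together with \eqref{Eq:Res2} and Lemma \ref{Lem:Uniform}, this gives $\Lambda\,\Cost(\V v)=o_P(1)$. We conclude from $\Cost(\V\rho)\le\rn F+\Cost(\V v)$ by letting $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of the right-hand inequality in Theorem \ref{Theo:Oracle}]
Let $f$ attain the infimum up to $o(1)$. The infimum is at most $\|y\|_2$, so $\|f\|_2\le C$ and $\rn f\le C\sqrt n$. By \eqref{Eq:Hyper}, the function $\rho=y-\Pop_{\le K}f$ has bounded moments of all orders. By \eqref{Eq:Tail}, $\|\rho\|_2=\|y-f\|_2+o(1)$, and the vector $\V v=(\Pop_{>K}f(x_i))_i$ satisfies $|\V v|=O_P(1/n)$. Since $y_i=f(x_i)+\rho_i-v_i$, Proposition \ref{Prop:Memo} and Lemma \ref{Lem:Uniform} give $\Lambda\,\Cost(\V y)\le\Lambda\rn f+\|y-f\|_2+o_P(1)$.
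\end{proof}

\subsection{Entropy and Decoupling}\label{Sec:Decouple}

A ball of radius $A/\lambda$ is rich enough to fit $n$ random labels. We show next that its entropy in the population norm is nevertheless $o(n)$.

\begin{lemma}[Population entropy]\label{Lem:Entropy}
For fixed $A$, the set $\{\Pop_{>L}f:\rn f\le A/\lambda\}$ can be covered by at most $\exp(Cnd^{-\delta/2})$ balls of $L_2$ radius $Cd^{-\delta/4}$, centered at polynomials of degree at most $K$.
\end{lemma}

\begin{proof}
By \eqref{Eq:Tail}, it suffices to cover $\mathcal B_k=\{\Pop_kf:\rn f\le A/\lambda\}$ for each $L<k\le K$. View $F\in\Hs_k$ as a homogeneous harmonic polynomial. Its Euclidean gradient satisfies $\||\nabla F|\|_2^2=k(2k+d-2)\|F\|_2^2$. As in \cite{AW}, we apply \eqref{Eq:Poincare} first to $F$ and then to $|\nabla F|$, which gives
\[
\|F\|_q\le C\sqrt q\,\|F\|_2+C\,\frac qd\,\big\|\,\|\nabla^2F\|_{\rm op}\big\|_q .
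\]
By \eqref{Eq:Analysis}, the support function of $\mathcal B_k$ is at most
\[
C\sqrt{n/d^k}\,\|F\|_2+\frac{Cq}{\lambda d}\,d^{-k/2}\big\|\,\|\nabla^2F\|_{\rm op}\big\|_q .
\]
Hence, $\mathcal B_k$ lies in the sum of a ball of radius $Cd^{-\delta/2}$ and the convex set $\mathcal B'$ whose support function is the second term.

We now bound the Gaussian width of $\mathcal B'$. Let $F$ be a standard Gaussian element of $\Hs_k$. By \eqref{Eq:Fischer}, the tensor of $d^{-k/2}F$ is a bounded multiple of the orthogonal projection of a tensor $\mathsf G$ with independent standard Gaussian entries. By Jensen's inequality, removing the projection can only increase the expectation of a seminorm. For every $\xi\in\Sph$, the matrix $\mathsf G[\cdot,\cdot,\xi,\dots,\xi]$ has independent standard Gaussian entries, so its operator norm has $L_q$ norm at most $C(\sqrt d+\sqrt q)$. The width of $\mathcal B'$ is therefore at most $Cq/(\lambda\sqrt d)=C\sqrt{nq/d}$.

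By Sudakov's inequality \cite{Vershynin}, the logarithm of the covering number of $\mathcal B'$ at radius $\varepsilon$ is at most $Cnq/(d\varepsilon^2)$. We take $\varepsilon=d^{-\delta/4}$.
\end{proof}

The next lemma makes the sample independent of any statistic of small entropy by changing a small fraction of its points. The coupling is Marton's \cite{Marton}. What we add is a bound at the changed points that holds for functions depending on the whole sample.

\begin{lemma}[Decoupling]\label{Lem:Couple}
Let $\mathsf c=\mathsf c(S)$ take at most $\ee^H$ values. On an enlarged probability space, there is a sample $S'=(z_1',\dots,z_n')$ with law $\mu^{\otimes n}$ that is independent of $\mathsf c$ and satisfies
\[
\E\,\frac1n\sum_{i=1}^n|g_S(z_i')|\,\one\{z_i'\ne z_i\}\le\Big(\frac H{2n}\Big)^{1/4}
\]
for every jointly measurable family of functions $g_S$ with $\|g_S\|_{L_2(\mu)}\le1$.
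\end{lemma}

\begin{proof}
Let $\nu_i$ be the density, with respect to $\mu$, of the conditional law of $z_i$ given $(\mathsf c,z_1,\dots,z_{i-1})$. Set $\epsilon_i=\int(1-\nu_i)_+\dint\mu$. The mutual information of $S$ and $\mathsf c$ is at most $H$, so the chain rule and Pinsker's inequality give $\sum_i\E\epsilon_i^2\le H/2$.

Using fresh randomness for each $i$, set $z_i'=z_i$ with probability $\min(1,1/\nu_i(z_i))$. Otherwise, draw $z_i'$ from the density $(1-\nu_i)_+/\epsilon_i$. Given $\mathsf c$ and all $z_j,z_j'$ with $j<i$, the point $z_i$ has density $\nu_i$, and a redraw has probability $\epsilon_i$. The conditional density of $z_i'$ is thus $\min(\nu_i,1)+(1-\nu_i)_+=1$. This proves the statement about the law of $S'$.

Given $S$ and a redraw at step $i$, the Cauchy--Schwarz inequality bounds the mean of $|g_S(z_i')|$ by $\epsilon_i^{-1}\|(1-\nu_i)_+\|_2\le\epsilon_i^{-1/2}$. The $i$th term therefore has an expectation of at most $\E\epsilon_i^{1/2}$, and Jensen's inequality completes the proof.
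\end{proof}

\subsection{From the Seminorm to the Risk}\label{Sec:Risk}

We write $\mu[g]=\int g\,\dint\mu$ and let $\mu_n$ be the empirical measure of $n$ independent samples.

\begin{lemma}[Multiplier process]\label{Lem:Mult}
Fix $M$, and let $h=h(x,y)$ be deterministic with $|h|\le M$ and $\|h\|_2\le1$. Set $\eta(t,\xi)=(\mu_n-\mu)[h\,\tilde\phi_t(\xi^\tp x)]$. Then $\|\eta\|_{L_q(\Omega)}\le(1+o_P(1))\Lambda$, uniformly in $h$.
\end{lemma}

\begin{proof}
We have $|\tilde\phi_t(s)|\le C(1+|s|)^L$ for all $t\ge0$. Let $B=\log d$ and $s_i=\xi^\tp x_i$. We split $n\eta=Z+Z'$, where $Z$ and $Z'$ are the centered sums that correspond to $|s_i|\le B$ and $|s_i|>B$.

The summands of $Z$ are bounded by $CB^L$. Their variance is at most $V_t(\xi)=\mu[h^2\tilde\phi_t(\xi^\tp x)^2]$. The function $V_t=\Top_{\tilde\phi_t^2}\E[h^2\,|\,x]$ has mean at most $(1+o(1))\sigma^2$. By Lemma \ref{Lem:Smooth} with $k=1$, it is within $C\sqrt{q/d}$ of its mean in $L_q(\pi)$. Hence, $\bar V=\max(V_t,\sigma^2)$ satisfies $\|\bar V\|_q\le(1+o(1))\sigma^2$, uniformly in $t$.

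Set $\theta=\sqrt{q/(n\bar V)}$. Since $\theta B^L\to0$, we have $\E\ee^{\pm\theta Z}\le\ee^{(1+o(1))q/2}$. The inequality $|Z|^q\le(q/(\ee\theta))^q\,\ee^{\theta|Z|}$ then gives
\[
\E|Z|^q\le2\big((1+o(1))\,qn\bar V/\ee\big)^{q/2}.
\]

For $Z'$, let $Y=\sum_is_i^2\one\{|s_i|>B\}$ and $L'=\max(1,L/2)$. Then $|Z'|\le C(Y^{L'}+\E Y^{L'})$, while $\E\ee^{Y/4}\le(1+C\ee^{-B^2/8})^n\le2$. Thus, $(\E|Z'|^q)^{1/q}\le Cq^{L'}$. This is $o(\sqrt{qn})$ because $q^{2L'-1}\le d^L=o(n)$.

We integrate both bounds over $\Omega$ and use $d^{1/q}\to1$ to get $\E\|\eta\|_{L_q(\Omega)}^q\le((1+o(1))\Lambda)^q$. Since $q\to\infty$, Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of the left-hand inequality in Theorem \ref{Theo:Oracle}]
Let $\hat w$ be the weight of least norm that represents $\hat f$. We write
\[
\hat f(x)=a(x)+\int_\Omega\hat w(t,\xi)\,\tilde\phi_t(\xi^\tp x)\,\dint t\,\dint\pi,
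\]
where $a$ is a polynomial of degree at most $L$.

\emph{Step 1: A short description of $\hat f$.} Let $\mathcal G$ be the event that
\[
\max_i|\hat f(x_i)-y_i|\le1/d,\qquad\rn{\hat f}\le A/\lambda,\qquad\|\hat f\|_2\le n^2 .
\]
For a suitable constant $A$, the first two conditions hold with high probability by Section \ref{Sec:Memo}. The integral in \eqref{Eq:Net} is then bounded by $2A\sqrt d/\lambda\le Cn$, so the affine part of $\hat f$ has empirical $L_2$ norm $O_P(n)$. Since $n/d\to\infty$, the empirical and population norms of all affine functions are comparable with high probability \cite[Section 4.6]{Vershynin}. Hence, $\mathcal G$ has high probability. On $\mathcal G$, we also have $\|\hat f-a\|_2\le C/\lambda$.

The polynomials of degree at most $L$ form a space of dimension $O(d^L)$, on which $\|\cdot\|_\infty\le Cd^{L/2}\|\cdot\|_2$. We combine volumetric nets in this space with Lemma \ref{Lem:Entropy}. On $\mathcal G$, we can thereby select polynomials $\bar a$ and $\bar f$ of degree at most $K$ from fixed finite lists, with
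\[
\|a-\bar a\|_\infty\le1/d,\qquad\|\hat f-\bar f\|_2\le Cd^{-\delta/4}.
\]
Set $\mathsf c=(\bar a,\bar f)$ on $\mathcal G$, and give $\mathsf c$ one additional value off $\mathcal G$. The logarithm of the number of values is at most $Cd^L\log d+Cnd^{-\delta/2}=o(n)$. Let $S'$ be the sample of Lemma \ref{Lem:Couple}, with empirical measure $\mu_n'$. From now on, we work on $\mathcal G$.

\emph{Step 2: A test function.} Fix $\varepsilon\in(0,\frac12)$, and set $D=\|y-\bar f\|_2+\varepsilon$ and $h_0=(y-\bar f)/D$. By \eqref{Eq:Hyper}, $\|h_0\|_4\le C(1+\|\bar f\|_2)/D\le C/\varepsilon$. There is thus a constant $M=M(\varepsilon)$ with $\mu[h_0^2\one\{|h_0|>M\}]\le\varepsilon$. The function $h=h_0\one\{|h_0|\le M\}$ depends only on $\mathsf c$, satisfies $\|h\|_2\le1$, and has the property that
\begin{equation}\label{Eq:Test}
\mu[h(y-\hat f)]\ge\frac{(D-\varepsilon)^2}D-\varepsilon D-o(1)\ge(1-\varepsilon)D-2\varepsilon-o(1).
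\end{equation}

\emph{Step 3: Comparison on the decoupled sample.} The function $g_S=\one_{\mathcal G}\,(y-\hat f)/D$ has norm at most one and satisfies $|g_S(z_i)|\le1/(\varepsilon d)$. Lemma \ref{Lem:Couple} gives $\mu_n'[|g_S|]=o_P(1)$, so that
\begin{equation}\label{Eq:Ghost}
\mu_n'[h(y-\hat f)]=D\,o_P(1).
\end{equation}
Let $\eta$ be the process of Lemma \ref{Lem:Mult} for the sample $S'$. Then
\[
(\mu-\mu_n')[h(y-\hat f)]=(\mu-\mu_n')[h(y-\bar a)]+O(M/d)+\int_\Omega\hat w\,\eta\,\dint t\,\dint\pi .
\]
Conditionally on $\mathsf c$, the functions $h$ and $\bar a$ are fixed and $S'$ has law $\mu^{\otimes n}$. The first term on the right is centered, with standard deviation at most
\[
M\|y-\bar a\|_2/\sqrt n\le CM(D+1/\lambda)/\sqrt n=D\,o(1),
\]
because $\lambda\sqrt n=\sqrt q\to\infty$ and $D\ge\varepsilon$. By H\"older's inequality and Lemma \ref{Lem:Mult}, the integral is at most $(1+o_P(1))\Lambda\rn{\hat f}$. This step needs no independence between $\hat w$ and $S'$.

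We combine these bounds with \eqref{Eq:Test} and \eqref{Eq:Ghost} to get
\[
(1-\varepsilon-o_P(1))\,D\le(1+o_P(1))\,\Lambda\rn{\hat f}+2\varepsilon .
\]
Since $\Lambda\rn{\hat f}\le A$ and $\|y-\hat f\|_2\le D$, it follows that $\|y-\hat f\|_2\le\Lambda\rn{\hat f}+(2A+4)\varepsilon+o_P(1)$. As $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\appendix
\section{Appendix: Uniform Memorization}

The construction shifts random neurons along a gradient. This idea is due to Daniely \cite{Daniely} and to Bubeck, Eldan, Lee, and Mikulincer \cite{BELM}, who also combine it with Hermite polynomials of high degree. Here, we must in addition control the $L_p$ norm of the resulting density.

\begin{proof}[Proof of Lemma \ref{Lem:Uniform}]
Let $B=\log d$, $e_i=x_i/\sqrt d$, and $k=2L+6$. With high probability, $|e_i^\tp e_l|\le B/\sqrt d$ for all $i\ne l$. We fix such inputs. Summing along rows shows that the matrices $\mathbf E_j=((e_i^\tp e_l)^j)_{i,l}$ with $j\in\{k-1,k\}$ are within $1/d$ of the identity in operator norm. Write $[\V v]=|\V v|/\sqrt q+|\V v|_\infty$, and scale $\V v$ so that $[\V v]=B^{-k}$.

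\emph{The shift.} Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\R^d$. The monic Hermite polynomials satisfy $\E[\He_j(e_i^\tp\zeta)\He_j(e_l^\tp\zeta)]=j!\,(e_i^\tp e_l)^j$. The vector
\[
u=\frac1{k!}\sum_{l=1}^nv_l\,\He_{k-1}(e_l^\tp\zeta)\,e_l
\]
therefore obeys
\[
\E|u|^2\le|\V v|^2\le qB^{-2k},\qquad\E(e_i^\tp u)^2\le\sum_lv_l^2(e_i^\tp e_l)^2\le2B^{-2k}.
\]
By Gaussian hypercontractivity \cite{Janson}, a polynomial $Y$ of degree $j$ in $\zeta$ satisfies $\Pr(|Y|>s\|Y\|_1)\le C\exp(-cs^{2/j})$. We apply this to $|u|^2$ and to each $e_i^\tp u$. The event $\mathcal E=\{|u|^2\le q,\ \max_i|e_i^\tp u|\le1\}$ thus fails with probability at most $\ee^{-cB^2}$.

\emph{The network.} Let $g_0$ be the polynomial of degree $k$ with $\int g_0(s+s')\,\dint\gamma(s')=\He_k(s)$. Set $g(s)=g_0(s)\vartheta(s/B)$, with the cutoff $\vartheta$ of Section \ref{Sec:Main}. Then $\|g''\|_{L_p(\R)}\le CB^k$. Choose $c_0,\dots,c_k$ such that $\sum_jc_jY(j)=Y'(0)$ for every univariate polynomial $Y$ of degree at most $k$. We define
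\[
F(x)=\sum_{j=0}^kc_j\,\E\Big[\one_{\mathcal E}\,g\big((\zeta+\zeta'+ju)^\tp x/\sqrt d\big)\Big].
\]
For $x=x_i$ and on $\mathcal E$, the argument of $g$ is within $k$ of a centered Gaussian variable of variance $2$. By the Cauchy--Schwarz inequality, we can remove the cutoff and the indicator at the price of an error $O(\ee^{-cB^2})$. What remains is
\[
\sum_{j=0}^kc_j\,\E\,\He_k(e_i^\tp\zeta+je_i^\tp u)=\E\big[k\,\He_{k-1}(e_i^\tp\zeta)\,e_i^\tp u\big]=(\mathbf E_k\V v)_i .
\]
The residual $\V v'=\V v-(F(x_i))_i$ thus satisfies $|\V v'|\le|\V v|/d+C\sqrt n\,\ee^{-cB^2}=o(B^{-k})$. In particular, $[\V v']\le[\V v]/2$.

\emph{Its seminorm.} Given $\zeta$, the law of $\zeta'+ju$ has the density $D_j=\exp(ju^\tp\zeta'-j^2|u|^2/2)$ with respect to that of $\zeta'$. Since $(p-1)q=p\le2$,
\[
\E[\one_{\mathcal E}D_j^p]\le\exp\big(p(p-1)k^2q/2\big)\le C .
\]
Write $\zeta+\zeta'=\sqrt d\,R\,\xi$, where $R>0$ and $\xi\sim\pi$ are independent, and set $W_R(\xi)=\E[\one_{\mathcal E}D_j\,|\,R,\xi]$. The $j$th expectation in the definition of $F$ equals $\E_R\Top_{g(R\,\cdot)}W_R$. By \eqref{Eq:Synth} and the inequalities of H\"older and Jensen, its seminorm is at most
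\[
2\|g''\|_{L_p(\R)}\,\E\big[R^{2-1/p}\|W_R\|_p\big]\le CB^k\,\|R^{2-1/p}\|_q\le CB^k,
\]
where the last step uses $q\le d$.

\emph{Conclusion.} By homogeneity, every $\V v$ is matched up to a residual of size $[\V v]/2$ by a network of seminorm at most $CB^{2k}[\V v]$. The value vectors of networks therefore form a dense subspace of $\R^n$, which must be all of $\R^n$. Hence, $A_0=\sup_{\V v\ne0}\Cost(\V v)/[\V v]$ is finite and satisfies $A_0\le CB^{2k}+A_0/2$. This proves the lemma.
\end{proof}

\end{document}
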